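# A Short Analysis of Approximate DBSCAN Using Multi-Level Locality-Sensitive Hashing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Okkels, Aumüller, Thomsen, and Zimek introduced SRRDBSCAN, an algorithm that computes approximate density-based clusterings with locality-sensitive hashing (LSH). We give a short, self-contained proof of their main theorem on its correctness and expected running time. We keep their algorithm and their assumptions: an LSH family with constant collision probability $p_1$ and an index with sufficiently many levels. The proof treats the two phases of the algorithm as two runs of one procedure, and it yields a sharper time bound.

The theorem needs one correction. Its density parameter is printed with an exponent that is absent from the lemma on which it rests. We prove the theorem with the lemma's parameter, and we show that the version with the exponent is false.

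## 1 INTRODUCTION

DBSCAN [5] calls a data point a *core point* if at least $m=\mathit{minPts}$ data points lie within distance $\varepsilon$ of it. Clusters arise by linking core points at distance at most $\varepsilon$. For $n$ points in $\mathbb R^d$, testing all pairs takes time $O(dn^2)$.

Okkels et al. [10] avoid most of these tests by comparing only points that share a bucket in a multi-level LSH index. Their algorithm may count points up to distance $c\varepsilon$ when it identifies core points. Its running time depends on the quality $\rho\le 1$ of the hash family and on the number $\mathcal N$ of ordered pairs of data points within distance $c\varepsilon$. We prove their guarantee in the following form, where $\tilde O$ hides factors polylogarithmic in $n$ and $1/\delta$.

**Theorem 1.1 (Informal version of Theorem 4.2).** *Let $t=\max(m,\mathcal N/n)$. Suppose the LSH family has quality $\rho$ and constant $p_1$, and that hash values and distances take time $O(d)$ to compute. With the smallest admissible index, SRRDBSCAN returns a $c$-approximate DBSCAN\* clustering with probability at least $1-\delta$, in expected time*
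$$\tilde O\big(d\,n^{1+\rho}\,t^{1-\rho}\big).$$

If neighborhoods have size $O(m)$ on average, this is $\tilde O(d\,n^{1+\rho}m^{1-\rho})$. Substituting $\rho=1/c^2$, the value approached by the Euclidean families of [3], gives the bound of [10, Theorem 1.1]. For denser data we gain a factor $(t/m)^\rho$ over the bound obtained from the analysis in [10]. For example, take $\rho=1/4$, constant $m$, and $t=\sqrt n$. The exponent of $n$ drops from $7/4$ to $13/8$.

**Contributions.** The proof in [10] has five lemmas and treats level selection, core point identification, and merging separately. Three observations shorten it.

1. *Both phases perform the same scan.* We bound the complete scan once, for an arbitrary subset of the data. Early termination and the distinction between close and middle points then play no role.
2. *Level selection needs no time analysis of its own.* It reads at most one number per stored entry, so building the index pays for it. A deterministic comparison with one fixed level then replaces the argument about optimal expected work.
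3. *Fewer than $nm$ pairs certify the output.* One estimate for a single pair gives the correctness of both phases, with one repetition count and total error $\delta$.

The proof uses the definition of LSH, the union bound, and linearity of expectation. It invokes no result of [10] or of the range reporting work [1] behind it.

We depart from the printed statement in one respect. Theorem 4.3 of [10] defines its density parameter as $\sum_q|N_{c\varepsilon}(q)|^{\rho}$. Lemma 4.6 of [10], which supplies that term, sums $|N_{c\varepsilon}(q)|$ without the exponent. The exponent appears to be a misprint, and Section 5 shows that the theorem is false with it. We therefore use the sum without the exponent.

## 2 RELATED WORK

**Approximate DBSCAN.** Gan and Tao [6] introduced approximate DBSCAN and solved it in expected linear time in constant dimension. The formulation and the algorithm studied here are those of Okkels et al. [10], and we know of no other proof of their theorem. We retain two of their devices: fixing $m$ neighbors for each core point, and spreading the error over the levels with weights $(k+1)^{-2}$. Certifying connectivity by a spanning forest is folklore.

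**Hashing-based search.** Concatenating and repeating hash functions, and the collision estimates that go with it, are due to Indyk and Motwani [7]. Ahle, Aumüller, and Pagh [1] introduced the multi-level index and the choice of a level from bucket sizes. They also obtained the query cost $t(n/t)^\rho$ for a neighborhood of size $t$. Our sharper bound applies their choice of level to the average neighborhood size. Counting colliding pairs over a whole dataset is standard for similarity joins [9, 11].

**Lower bounds.** Alman and Williams [2] proved conditional quadratic hardness for bichromatic closest pair. Section 5 adapts the embedding in Bringmann's exposition of that result [4, Lemma 1]. Gan and Tao [6] had already reduced a bichromatic proximity problem to exact DBSCAN.

## 3 PRELIMINARIES

### 3.1 Definitions

Let $S\subseteq\mathbb R^d$ have $n\ge2$ points, and let $\operatorname{dist}$ be the distance measure. Fix an integer $1\le m\le n$ and reals $\varepsilon>0$, $c\ge1$, and $\delta\in(0,1)$. Write
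$$N_r(q)=\{p\in S:\operatorname{dist}(p,q)\le r\},\qquad \mathcal N=\sum_{q\in S}|N_{c\varepsilon}(q)|.$$
A point $q\in S$ is a *core point* if $|N_\varepsilon(q)|\ge m$, where $q$ counts itself. The *$\varepsilon$-graph* on a set of points joins any two of them at distance at most $\varepsilon$.

**Definition 3.1 (Approximate DBSCAN\* clustering [10]).** Let $CP\subseteq S$ contain every core point, and suppose $|N_{c\varepsilon}(q)|\ge m$ for all $q\in CP$. The connected components of the $\varepsilon$-graph on $CP$ form a *$c$-approximate DBSCAN\* clustering*. Points outside $CP$ are noise.

### 3.2 Locality-Sensitive Hashing

**Definition 3.2 (LSH family [7]).** A distribution $\mathcal H$ over functions on $\mathbb R^d$ is *$(\varepsilon,c\varepsilon,p_1,p_2)$-sensitive* if $\Pr_{h\sim\mathcal H}(h(p)=h(q))$ is at least $p_1$ when $\operatorname{dist}(p,q)\le\varepsilon$, and at most $p_2$ when $\operatorname{dist}(p,q)\ge c\varepsilon$. Its *quality* is $\rho=\log(1/p_1)/\log(1/p_2)$.

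We fix such a family with $0<p_2\le p_1<1$. As in [10], $p_1$ is a constant, and a hash value or a distance costs $O(d)$ time. A hash table operation takes expected time linear in the key length. Operations on sets of points and union-find operations take time $O(\log n)$.

## 4 THE ALGORITHM AND ITS ANALYSIS

Sections 4.1 and 4.2 restate Algorithms 1–4 of [10], with the common part of the two phases written once. Section 4.3 contains the whole proof.

### 4.1 Index building

Both phases use the repetition count stated in [10, Lemma 4.1], rounded up:
$$r_k=\Big\lceil p_1^{-k}\ln\big(nm(k+1)^2/\delta\big)\Big\rceil .$$
Given a space parameter $L$, let $K$ be the largest integer with $r_K\le L$. As in [10, Section 4.1], $L$ must be *admissible*, meaning that
$$K\ge\left\lceil\frac{\log(n/m)}{\log(1/p_2)}\right\rceil. \tag{4.1}$$

The index on a set $X\subseteq S$ has levels $k=0,\dots,K$. Level $k$ consists of $r_k$ hash tables, each of which stores $X$ keyed by the values of $k$ functions from $\mathcal H$. All functions are drawn independently. Let $T_{k,i}(p)$ be the bucket of $p$ in table $i$ of level $k$. On level $0$, this bucket is all of $X$.

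### 4.2 Identifying and merging core points

A *pass* over $X$ builds an index, selects a level, and visits the pairs that collide on that level.

> **Procedure pass($X$)**
> 1. Build the index on $X$ with fresh hash functions.
> 2. Set $k^*\gets0$ and $w\gets|X|^2$.
> 3. For $k=0,\dots,K$:
>    - If $|X|\,r_k>w$, leave the loop.
>    - Compute $\omega_k=\sum_{p\in X}\sum_{i=1}^{r_k}\big(|T_{k,i}(p)|+1\big)/2$.
>    - If $\omega_k\le w$, set $k^*\gets k$ and $w\gets\omega_k$.
> 4. For each $p\in X$, each $i\le r_{k^*}$, and each $q\in T_{k^*,i}(p)$, *visit* $(p,q)$.

> **Algorithm SRRDBSCAN**
> 1. Run pass($S$). For each $p$, collect the distinct visited points $q$ with $\operatorname{dist}(p,q)\le c\varepsilon$. Once there are $m$ of them, put $p$ into $CP$ and skip its remaining visits.
> 2. Run pass($CP$) with a union-find structure on $CP$. On a visit $(p,q)$, unite the classes of $p$ and $q$ if they differ and $\operatorname{dist}(p,q)\le\varepsilon$.
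> 3. Return the classes.

### 4.3 Analysis of the algorithm

#### 4.3.1 Correctness guarantee

**Lemma 4.1 (Correctness).** *With probability at least $1-\delta$, SRRDBSCAN returns a $c$-approximate DBSCAN\* clustering.*

*Proof.* Call a pair of points of $X$ *lost* in pass($X$) if on some level they share no bucket. A pair that is not lost appears in Step 4, whichever level is selected. No pair is lost on level $0$. Hence a fixed pair at distance at most $\varepsilon$ is lost with probability at most
$$\sum_{k\ge1}(1-p_1^k)^{r_k}\le\sum_{k\ge1}e^{-p_1^kr_k}\le\frac{\delta}{nm}\sum_{k\ge1}\frac1{(k+1)^2}<\frac{\delta}{nm}. \tag{4.2}$$

Before the first pass, pair each core point with $m-1$ other points of its $\varepsilon$-neighborhood. Every point also collides with itself. So if none of these at most $n(m-1)$ pairs is lost, every core point enters $CP$. Conversely, a point enters $CP$ only after $m$ points within distance $c\varepsilon$ have been found.

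Now condition on the first pass, and fix a spanning forest of the $\varepsilon$-graph on $CP$. It has fewer than $n$ edges. The second pass uses fresh hash functions, so (4.2) applies to each of them. Unions take place only along edges of the $\varepsilon$-graph. So if no forest edge is lost, the classes are exactly its components.

The total failure probability is at most $\big(n(m-1)+n\big)\cdot\delta/(nm)=\delta$. $\square$

#### 4.3.2 Running time analysis

**Theorem 4.2 (Main theorem).** *Under the assumptions of Section 3, let $L$ be admissible and let $t=\max(m,\mathcal N/n)$. SRRDBSCAN returns a $c$-approximate DBSCAN\* clustering with probability at least $1-\delta$. Its expected running time is*
$$\tilde O\big(d\,(nKL+n^{1+\rho}t^{1-\rho})\big), \tag{4.3}$$
*and in particular*
$$\tilde O\Big(d\cdot\max\big(nKL,\ n^{1+\rho}m^{1-\rho},\ n^{\rho}m^{-\rho}\mathcal N\big)\Big). \tag{4.4}$$

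Bound (4.4) is that of [10, Theorem 4.3], with $\mathcal N$ corrected as explained in Section 1.

*Proof.* Correctness is Lemma 4.1. It suffices to prove (4.3) for one pass over an arbitrary fixed $X\subseteq S$, with no visits skipped. This covers the first pass, and it covers the second after conditioning on $CP$.

*Steps 1–3.* Since $r_k\le2p_1^{K-k}L$, the index has $O(L)$ tables. Building it takes expected time $O(dnKL+nr_0)$, where $r_0=\tilde O(1)$. Step 3 reads at most one bucket size per stored entry, so it obeys the same bound.

*Step 4.* Let $V_k=\sum_{p\in X}\sum_{i=1}^{r_k}|T_{k,i}(p)|$ be the number of visits that level $k$ would cause. Since $p\in T_{k,i}(p)$, we have $|X|r_k\le\omega_k\le V_k\le2\omega_k$.

For any $j\le K$, the final value of $w$ is at most $V_j$. Indeed, either Step 3 computes $\omega_j$, and then $w\le\omega_j$, or it stops at some $k\le j$ with $w<|X|r_k\le|X|r_j$. Moreover, either $w=\omega_{k^*}$ and $V_{k^*}\le2w$, or the values from Step 2 survive and $V_{k^*}=r_0w$. Thus, for every outcome of the hashing,
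$$V_{k^*}\le2r_0V_j. \tag{4.5}$$

Take $j=\lceil\log(n/t)/\log(1/p_2)\rceil$. As $m\le t\le n$, condition (4.1) gives $0\le j\le K$. This choice ensures $p_2^j\le t/n$ and $p_1^{-j}\le(n/t)^\rho/p_1$. Also $j=O(\log n)$, so $r_j=\tilde O((n/t)^\rho)$.

At most $\mathcal N$ ordered pairs in $X$ are within distance $c\varepsilon$. Every other pair collides in a given table of level $j$ with probability at most $p_2^j$. Therefore
$$\mathrm E[V_j]\le r_j\big(\mathcal N+n^2p_2^j\big)\le2r_jnt=\tilde O\big(n^{1+\rho}t^{1-\rho}\big).$$
A visit costs $O(d+\log n)$, so (4.5) gives (4.3). Finally, (4.4) follows from
$$n^{1+\rho}t^{1-\rho}=(n/t)^\rho\, nt\le(n/m)^\rho\max(nm,\mathcal N).\qquad\square$$

The smallest admissible $L$ is $r_k$, with $k$ the right-hand side of (4.1). For this choice $L=\tilde O((n/m)^\rho)$ and $K=O(\log 2L)$, so
$$nKL=\tilde O\big(n^{1+\rho}m^{-\rho}\big). \tag{4.6}$$
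The second term of (4.3) then dominates, which gives Theorem 1.1.

## 5 THE EXPONENT IN THE DENSITY PARAMETER

This section justifies the correction. It is not used in the proof above.

The *printed bound* is (4.4) with $\mathcal N$ replaced by $\sum_{q\in S}|N_{c\varepsilon}(q)|^\rho$. When $\mathcal N=O(nm)$, it follows from (4.3). In general it fails.

Fix $0<\rho<1$. Take $m=\lceil n^\rho\rceil$, $\delta=1/10$, and the smallest admissible $L$. The modified sum never exceeds $n^{1+\rho}$. Together with (4.6), this shows that on every dataset the printed bound is at most
$$\tilde O\big(d\,n^{1+2\rho-\rho^2}\big)=\tilde O\big(d\,n^{2-(1-\rho)^2}\big). \tag{5.1}$$

**Proposition 5.1.** *With these parameters, SRRDBSCAN takes expected time $\Omega(n^2)$ on any $n$ points with pairwise distances at most $\varepsilon$. Hence the printed bound is false, already in fixed dimension.*

*Proof.* All points are core points, so $CP=S$ with probability at least $9/10$ by Lemma 4.1. Given this, (4.2) shows that the second pass visits each of the $n^2$ ordered pairs with probability at least $9/10$. $\square$

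A better merging procedure is unlikely to restore the printed bound. The *Orthogonal Vectors* problem asks whether two sets $A,B\subseteq\{0,1\}^D$ of size $s$ contain $a\in A$ and $b\in B$ with $\langle a,b\rangle=0$. The randomized *Orthogonal Vectors Hypothesis* says that, for every $\gamma>0$, no bounded-error algorithm decides this in time $O(s^{2-\gamma}\operatorname{poly}(D))$; see [4, 8].

**Proposition 5.2.** *Assume this hypothesis, and fix $c\ge1$ and $0<\rho<1$. No algorithm with expected time (5.1) computes a $c$-approximate DBSCAN\* clustering with probability at least $9/10$ on all Euclidean inputs with $m=\lceil n^\rho\rceil$.*

*Proof.* Map $a\in A$ and $b\in B$ into $\mathbb R^{4D}$ by
$$a'=(1+2a_1,\dots,1+2a_D,0,\dots,0),\qquad b'=(2-2b_1,\dots,2-2b_D,1,\dots,1).$$
Let $S$ consist of these $n=2s$ points, and put $\varepsilon=2\sqrt D$. The images of $A$ and of $B$ each have diameter at most $\varepsilon$. For large $s$ we have $m\le s$, so all points are core points and Definition 3.1 forces $CP=S$. Since
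$$\|a'-b'\|^2=\sum_{i=1}^D(2a_i+2b_i-1)^2+3D=\varepsilon^2+8\langle a,b\rangle,$$
there is a single cluster exactly when an orthogonal pair exists.

Stop the supposed algorithm after ten times its expected time bound. By Markov's inequality, it then decides the instance with probability at least $4/5$, contradicting the hypothesis. $\square$

## 6 CONCLUSION

Under the assumptions of [10], the corrected guarantee for SRRDBSCAN follows from two facts about one pass. A fixed close pair is rarely lost, and the selected level causes at most a logarithmic factor more visits than any other level. Comparing with the level suited to the average neighborhood size also sharpens the time bound.
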